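# A SHORT CONVERGENCE PROOF FOR THE MODIFIED AUCTION ALGORITHM FOR SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Cerulli, De Leone and Piacente that their modified auction algorithm stops with a shortest path. The hypotheses are theirs: costs are integer, cycles have positive cost, the destination is reachable, at least two arcs leave the origin, and at least one arc leaves every node other than the destination. Optimality and termination both follow from one inequality, which compares the candidate path with a path that may end at a different node. The proof needs no pruned graph, auxiliary prices, dual linear program or limit argument. A few more lines remove the integrality hypothesis, and give an explicit iteration bound when costs and initial prices are integer.

## 1. Introduction

In this paper we give a short proof of the convergence theorem of Cerulli, De Leone and Piacente [4, Theorem 3.9] for their Modified Auction Algorithm.

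The auction algorithm for shortest paths is due to Bertsekas [1] (see also [2, Chapter 4]). It keeps a price $\pi_v$ for each node and a candidate path $P$ from the origin $s$. The path gains or loses one arc at a time until it reaches the destination $t$. The prices stay dual feasible, so $\pi_s-\pi_t$ never exceeds the distance from $s$ to $t$, and this bound is the basis of the termination proof. Pallottino and Scutellà [5] obtained strongly polynomial variants by deleting arcs during the run.

In [4] the price of the last node of $P$ is raised as far as its second best alternative. Dual feasibility is lost, and so is the bound on $\pi_s-\pi_t$. The proof in [4], the only one we know for this algorithm, begins with a sign condition on the reduced costs. A second induction shows that candidate paths are shortest. For termination, the graph is pruned as in [5], and auxiliary prices are constructed and shown to be dual feasible on the pruned graph. If the run is infinite, some price diverges, and a subsequence of iterations with a fixed candidate path then contradicts the boundedness of the dual problem.

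More recently, Bertsekas [3] studied related algorithms that also do without dual feasibility. They use a different price rule, with a parameter $\epsilon>0$. Their termination is proved by separating the nodes whose prices diverge from the others.

Our proof rests on the observation that dual feasibility need not be restored. If $P$ ends at $i$, and $Q$ is a path from $s$ to *any* node $v$, then the sign condition alone gives

$$c(P)+\pi_i\ \le\ c(Q)+\pi_v, \tag{1}$$

where $c(\cdot)$ denotes total cost. The price $\pi_s$ has cancelled. Take $Q$ to be a shortest path to $t$. While the algorithm runs, (1) bounds the price that is about to be raised, which forces termination. When the algorithm stops, (1) says that $P$ is shortest.

Several ingredients are not new. The sign condition, and the fact that contractions raise prices, are from [4]; we reprove them, treating extensions and contractions together. Limiting the number of contractions through price rises goes back to [1]. For paths with the same last node, summing reduced costs is the usual complementary slackness argument, and it is used in [4, Lemma 3.2]. For the standard algorithm, (1) is the familiar fact that price differences underestimate distances [1]. Our contribution is to note that (1) survives the loss of dual feasibility, and that it replaces both the second induction and the whole pruning construction of [4].

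Section 2 states the algorithm and Section 3 contains the complete proof. Section 4, which is not needed for that proof, treats iteration counts and real costs.

## 2. The Modified Auction Algorithm

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a finite directed graph with $n$ nodes, origin $s$, destination $t$, and arc costs $c_{lp}$ of arbitrary sign. Arcs join distinct nodes, as is implicit in [4]. Paths and cycles are directed and simple, and are identified with their sets of arcs. The hypotheses of [4] are the following.

**Assumption 1.** Every cycle has positive cost.

**Assumption 2.** At least one arc leaves each node other than $t$, and at least two arcs leave $s$.

**Assumption 3.** The node $t$ is reachable from $s$.

**Assumption 4.** The arc costs are integers.

Given prices $\pi\in\mathbb R^{\mathcal N}$, the *reduced cost* of an arc is $r_{lp}=c_{lp}-\pi_l+\pi_p$. We write $c(X)$ and $r(X)$ for sums over a set $X$ of arcs. The prices telescope, so $r(C)=c(C)$ for a cycle $C$, and

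$$r(Q)=c(Q)-\pi_s+\pi_v\qquad\text{for a path $Q$ from $s$ to $v$.} \tag{2}$$

The algorithm keeps prices $\pi$, a *terminal node* $i$, and a set $P$ of arcs. In the notation of [4], $P$ consists of the arcs with $x_{lp}=1$.

**Modified Auction Algorithm** [4]

**Step 0:** Put $P=\emptyset$ and $i=s$. Take any real prices for which all reduced costs are nonnegative.

**Step 1:** If $i=t$, stop.

**Step 2:** Let $S^+$ be the set of arcs outside $P$ that leave $i$, and $S^-$ the set of arcs of $P$ that enter $i$. List the numbers $r_a$ for $a\in S^+$ and $-r_a$ for $a\in S^-$, with repetitions. Increase $\pi_i$ by the second smallest entry $\gamma$ of this list.

**Step 3:** Using the new prices, apply the first of these rules that is applicable.

- (a) If some $(i,j)\in S^+$ has $r_{ij}<0$, add it to $P$.
- (b) If some $(j,i)\in S^-$ has $r_{ji}>0$, remove it from $P$.
- (c) If some $(i,j)\in S^+$ has $r_{ij}=0$, add one such arc, chosen arbitrarily, to $P$.

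Make $j$ the terminal node and return to Step 1.

An *iteration* is one execution of Steps 2 and 3. It is an *extension* if it uses (a) or (c), and a *contraction at $i$* if it uses (b).

**Remark 1.** Initial prices exist under Assumption 1. For example, let $\pi_l$ be the least cost of a path starting at $l$, the empty path included. Our convergence theorems hold for every admissible choice of initial prices, integer or not.

**Remark 2.** Define the *slack* of an arc $a$ to be $r_a$ if $a\notin P$ and $-r_a$ if $a\in P$, and put $S=S^+\cup S^-$. Then $\gamma$ is the second smallest slack in $S$. Step 3 *switches* one arc, into or out of $P$: an arc of $S$ with negative slack if there is one, and otherwise an arc of $S^+$ with zero slack. Switching an arc negates its slack and changes no other slack.

## 3. Convergence of the Algorithm

We first show that slacks remain nonnegative. We then deduce (1), and from it the theorem.

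**Lemma 3.1.** *Under Assumptions 1 and 2, every iteration is well defined, and at each visit to Step 1 the set $P$ is a path from $s$ to $i$ and all slacks are nonnegative. Moreover, $\gamma\ge0$ in every iteration, and $\gamma>0$ in every contraction.*

**Proof.** The assertions about $P$ and the slacks hold after Step 0. Suppose they hold at a visit to Step 1 with $i\ne t$. Then $S^+$ contains all arcs leaving $i$, while $S^-$ consists of the last arc of $P$, or is empty if $i=s$. By Assumption 2 we have $|S|\ge2$, so $\gamma$ is defined and nonnegative.

Raising $\pi_i$ by $\gamma$ lowers each slack in $S$ by $\gamma$ and lowers no other slack. Since $\gamma$ was the second smallest slack in $S$, there are two possibilities.

- Exactly one slack becomes negative. Then $\gamma>0$, and Step 3 switches that arc.
- No slack becomes negative, and at least two arcs of $S$ now have zero slack. One of them is in $S^+$, so Step 3 makes an extension along an arc of zero slack.

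In both cases all slacks are nonnegative after the switch, and a contraction can occur only in the first case.

The new set $P$ is a path to the new terminal node unless an extension has closed a cycle $C\subseteq P$. But the arcs of $P$ have nonpositive reduced costs, so we would have $c(C)=r(C)\le0$, contrary to Assumption 1. □

**Lemma 3.2.** *Under Assumptions 1 and 2, inequality (1) holds at each visit to Step 1, for every node $v$ and every path $Q$ from $s$ to $v$.*

**Proof.** By Lemma 3.1, reduced costs are nonnegative outside $P$ and nonpositive on $P$. Hence, by (2),

$$\bigl(c(Q)+\pi_v\bigr)-\bigl(c(P)+\pi_i\bigr)=r(Q)-r(P)=r(Q\setminus P)-r(P\setminus Q)\ \ge\ 0.\qquad\square$$

**Theorem 3.3** (Cerulli, De Leone and Piacente). *If Assumptions 1–4 hold, the Modified Auction Algorithm stops after finitely many iterations, and $P$ is then a shortest path from $s$ to $t$.*

**Proof.** Fix a shortest path $Q$ from $s$ to $t$. By Lemma 3.2, at each visit to Step 1,

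$$\pi_i\ \le\ \pi_t+c(Q)-c(P). \tag{3}$$

The price $\pi_t$ never changes and there are finitely many paths, so the right side is at most a constant $B$. By Lemma 3.1, the prices that a given node has at the start of its successive contractions therefore form a strictly increasing sequence bounded by $B$.

Step 2 makes the reduced cost of some arc of $S$ zero, so the new $\pi_i$ differs from another node's price by an integer. Thus every price has the fractional part of one of the $n$ initial prices, and each of the sequences above is finite. So there are finitely many contractions. The number of extensions exceeds the number of contractions by $|P|\le n-1$, and the algorithm stops.

At that point $i=t$, and (3) reads $c(P)\le c(Q)$. □

## 4. Iteration Counts and Real Costs

In this section Assumptions 1–3 are in force. Let $R$ be the set of nodes reachable from $s$. For $v\in R$, let $d_v$ be the distance from $s$ to $v$, put $u_v=d_v+\pi_v$, and let $u^0_v$ be the initial value of $u_v$.

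Lemma 3.2 with $v=i$ gives $c(P)=d_i$, and with $v=t$ it then gives $u_i\le u_t^0$. Together with Lemma 3.1, this yields the following fact.

> (∗) The values of $u_v$ at the start of the successive contractions at $v$ increase strictly and lie in $[u_v^0,u_t^0]$.

**Corollary 4.1.** *If Assumptions 1–4 hold and the initial prices are integers, the number of iterations is at most*

$$n-1+2\sum_{v\in R\setminus\{s,t\}}\max\{0,\ u^0_t-u^0_v+1\}.$$

**Proof.** The values in (∗) are integers, and no contraction occurs at $s$ or $t$. So the sum bounds the number of contractions. There are at most $n-1$ more extensions than contractions. □

For real costs we follow the idea, used in [1] for the standard algorithm, of showing that only finitely many price values are available below a given bound.

**Theorem 4.2.** *The conclusion of Theorem 3.3 holds for real costs under Assumptions 1–3.*

**Proof.** For each arc $(l,p)$ with $l\in R$, put $e_{lp}=d_l+c_{lp}-d_p$. Then $e_{lp}\ge0$, since there are no negative cycles, and $r_{lp}=e_{lp}-u_l+u_p$. At each visit to Step 1, the sum of $e$ over $P$ is $c(P)-d_i=0$, so $e$ vanishes on $P$.

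Step 2 makes the reduced cost of some $(i,p)\in S^+$ or some $(k,i)\in S^-$ zero. The new value of $u_i$ is accordingly $u_p+e_{ip}$ or $u_k$. By induction, every $u_v$ always has the form

$$u^0_w+\sum_a m_ae_a,\qquad w\in R,\quad m_a\in\{0,1,2,\dots\}.$$

Only finitely many such numbers are at most $u^0_t$, because this bound limits $m_a$ whenever $e_a>0$. By (∗) there are finitely many contractions, and hence finitely many extensions. When the algorithm stops, $c(P)=d_t$. □

## 5. Conclusions

The convergence theorem of [4] follows from the nonnegativity of the slacks and one comparison of two paths. Allowing the paths to end at different nodes makes this comparison a price bound as well as a proof of optimality, so no dual feasible solution has to be constructed. Under Assumptions 1–3, the same bound gives termination for real costs, and an explicit iteration bound when costs and initial prices are integer.
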